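# A SHORT PROOF OF BREGMAN CONVERGENCE RATES FOR PARAMETER IDENTIFICATION IN VARIATIONAL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hào, Khan, and Reich obtained convergence rates for the energy least-squares method of identifying a parameter in an abstract elliptic variational problem. For a bounded convex set of parameters, noise of level $\delta$ in the norm of the solution space, and a regularization parameter of order $\delta$, a source condition yields the rate $O(\delta)$ for both the Bregman distance and the data discrepancy. No smallness condition is imposed. We give a short, self-contained proof of this theorem in its full generality. The proof uses neither an adjoint problem nor the linearized equation. It rests on the fact that the residual of the exact state grows linearly along every segment issuing from the exact parameter.

**Keywords.** Bregman distance; Convergence rates; Energy least-squares; Parameter identification; Source condition.

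## 1. INTRODUCTION

The coefficients of a partial differential equation often have to be inferred from measurements of its solution. A standard example is the recovery of the conductivity $q$ in the boundary value problem

$$-\nabla\cdot(q\nabla u)=f \ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega, \tag{1.1}$$

from an observation $z$ of $u=u(q)$. The output least-squares (OLS) method does this by minimizing $\|u(q)-z\|^2$. The energy least-squares (ELS) method minimizes instead

$$q\mapsto\int_\Omega q\,|\nabla(u(q)-z)|^2, \tag{1.2}$$

which is a convex functional; see Knowles [13] and, for the abstract version, Gockenbach and Khan [5]. Since the problem is ill-posed, a convex penalty $R$ is added in both methods. One then asks how fast the regularized solutions approach the exact parameter as the noise level $\delta$ tends to zero.

We first review the results that bear on this question. For an equation $F(x)=y$ in Hilbert spaces and a quadratic penalty, Engl, Kunisch, and Neubauer [3] obtained the rate $O(\sqrt\delta)$ in norm. Burger and Osher [2] measured the error for general convex penalties by the Bregman distance

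$$D_{R,s^*}(x,\bar x):=R(x)-R(\bar x)-\langle s^*,x-\bar x\rangle,\qquad s^*\in\partial R(\bar x), \tag{1.3}$$

which is nonnegative by the definition of the subdifferential $\partial R(\bar x)$. Resmerita and Scherzer [14] proved the rate $O(\delta)$ in this distance for nonlinear equations, under a condition on the Taylor remainder of $F$ and the source condition $F'(\bar x)^*w\in\partial R(\bar x)$. Both [3] and [14] require the source element $w$ to be small.

Hào and Quyen [8, 9] removed the smallness condition for (1.1) by working with (1.2). Hào, Khan, and Reich [7, Theorem 3.1] extended this to abstract variational problems, and theirs is the only proof of the abstract theorem that we know. It imports from [5] the linearized equation satisfied by the derivative of the parameter-to-solution map. It represents the source element by the Riesz theorem, solves an adjoint problem, and uses symmetry to pass between the adjoint and the linearized equations. It then tests two state equations with the adjoint state and absorbs the resulting terms by a weighted Young inequality. The later proof of Huang and Zhang [11] for a Robin problem also relies on the linearized equation and an auxiliary boundary value problem.

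Another line of work, begun by Hofmann, Kaltenbacher, Pöschl, and Scherzer [10], derives rates from variational inequalities. For misfits that are functions of $\|F(x)-y_\delta\|$, Boţ and Hofmann [1, Theorems 4.3 and 5.1] obtained rates without smallness from a structural hypothesis, whose simplest form is

$$\|F'(\bar x)(x-\bar x)\|\le C\,\|F(x)-F(\bar x)\|. \tag{1.4}$$

In coefficient problems, nonlinearity conditions of this kind are usually checked by first deriving the linearized equation; see Hanke [6] and Ito and Jin [12] for related conditions.

The purpose of this note is to prove the theorem of [7] from the state equation alone. We compare error and residual along a segment *before* differentiating. This bounds the difference quotients of the solution map in one line, and (1.4) follows from the definition of a derivative. The linearized equation, the adjoint problem, and the symmetry of the form all drop out of the argument, and no lemma replaces them.

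The ingredients are classical. The equivalence of error and residual is basic in a posteriori error analysis [15]. The affine dependence of the residual on the parameter underlies the equation error method [4], and it also enters the computation in [7, (3.10)]. The passage from (1.4) to the rates follows the standard argument of [1, 2, 10], which we write out in full. Our contribution is the segment argument and the resulting proof. The rates themselves are due to [7].

## 2. THE VARIATIONAL PROBLEM AND ITS OPTIMIZATION FORMULATION

Let $B$ be a real Banach space, let $A\subset B$ be nonempty, convex, and bounded, and let $V$ be a real Hilbert space. Fix $m\in V^*$ and a trilinear form $T:B\times V\times V\to\mathbb R$ such that, for some $\alpha,\beta>0$,

$$|T(a,u,v)|\le\beta\|a\|_B\|u\|_V\|v\|_V\quad\text{for all } a\in B,\ u,v\in V, \tag{2.1}$$

$$T(a,v,v)\ge\alpha\|v\|_V^2\quad\text{for all } a\in A,\ v\in V. \tag{2.2}$$

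We put $M:=\beta\sup_{a\in A}\|a\|_B$. For $a\in A$, let $u(a)\in V$ be the unique solution, given by the Lax–Milgram lemma, of

$$T(a,u(a),v)=m(v)\quad\text{for all } v\in V. \tag{2.3}$$

The regularizer is a convex functional $R:X\to\mathbb R$, where $X$ is a normed space that contains $A$ and is continuously embedded in $B$. Given data $z_\delta\in V$ and $\kappa>0$, the regularized ELS problem is

$$\min_{a\in A}\ J_\delta^\kappa(a):=\frac12\,T(a,u(a)-z_\delta,u(a)-z_\delta)+\frac\kappa2\,R(a). \tag{2.4}$$

The source condition involves the derivative $Du(\bar a):B\to V$ of the solution map at a point $\bar a\in A$. All we use about this bounded linear operator is that

$$Du(\bar a)(a-\bar a)=\lim_{t\downarrow0}\frac{u(\bar a+t(a-\bar a))-u(\bar a)}{t}\quad\text{for all } a\in A. \tag{2.5}$$

This holds by definition, whether the derivative is understood in the sense of Fréchet, of Gâteaux, or relative to $A$; see also Remark 3.1. For $w^*\in V^*$, we regard $Du(\bar a)^*w^*$ as the element $h\mapsto\langle w^*,Du(\bar a)h\rangle$ of $X^*$.

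**Remark 2.1.** This setting contains that of [7]. There $X=B\cap\widehat B$, where $\widehat B$ is the space on which $R$ is defined, and the boundedness of $A$ is part of assumption $(\mathbb C_1)$. We do not need the symmetry of $T$. Nor do we need the closedness, compactness, coercivity, and continuity assumptions that remain in $(\mathbb C_1)$–$(\mathbb C_3)$, whose role in [7] is to guarantee that minimizers exist.

## 3. A DIRECT PROOF OF THE CONVERGENCE RATES

Let $z\in V$ be the exact data, and suppose that

$$\|z-z_\delta\|_V\le\delta. \tag{3.1}$$

We write $\kappa\sim\delta$ if $c_1\delta\le\kappa\le c_2\delta$ for fixed constants $c_1,c_2>0$. The following statement contains [7, Theorem 3.1], in which $\bar a$ is taken to minimize $R$ among the solutions of $u(a)=z$.

**Theorem 3.1.** *In the setting of Section 2, let $\bar a\in A$ satisfy $u(\bar a)=z$, and suppose that*

$$s^*:=Du(\bar a)^*w^*\in\partial R(\bar a)\quad\text{for some } w^*\in V^*. \tag{3.2}$$

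*If $z_\delta$ satisfies (3.1), $a_{\kappa,\delta}$ solves (2.4), and $\kappa\sim\delta$, then*

$$D_{R,s^*}(a_{\kappa,\delta},\bar a)=O(\delta)\qquad\text{and}\qquad\|u(a_{\kappa,\delta})-z_\delta\|_V=O(\delta).$$

*Proof.* For $b\in A$, consider the residual $\rho(b):=m-T(b,z,\cdot)\in V^*$. By (2.3), it equals $T(b,u(b)-z,\cdot)$. Hence (2.2), with $v=u(b)-z$, and (2.1) give

$$\alpha\|u(b)-z\|_V\le\|\rho(b)\|_{V^*}\le M\|u(b)-z\|_V. \tag{3.3}$$

Write $a:=a_{\kappa,\delta}$ and $a_t:=\bar a+t(a-\bar a)\in A$ for $0<t\le1$. Since $\rho$ is affine and $\rho(\bar a)=0$,

$$\alpha\|u(a_t)-z\|_V\le\|\rho(a_t)\|_{V^*}=t\,\|\rho(a)\|_{V^*}\le tM\|u(a)-z\|_V.$$

Dividing by $\alpha t$ and letting $t\downarrow0$, we obtain

$$\|Du(\bar a)(a-\bar a)\|_V\le\frac M\alpha\|u(a)-z\|_V. \tag{3.4}$$

Now put $r:=\|u(a)-z_\delta\|_V$, so that $\|u(a)-z\|_V\le r+\delta$. By (2.1) and (2.2), the inequality $J^\kappa_\delta(a)\le J^\kappa_\delta(\bar a)$ implies $\alpha r^2+\kappa\,(R(a)-R(\bar a))\le M\delta^2$. Therefore, by (3.2) and (3.4),

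$$\begin{aligned}
\alpha r^2+\kappa D_{R,s^*}(a,\bar a)&\le M\delta^2-\kappa\langle w^*,Du(\bar a)(a-\bar a)\rangle\\
&\le C\delta\,(r+\delta),
\end{aligned}\tag{3.5}$$

where $C:=M+c_2M\|w^*\|_{V^*}/\alpha$. The Bregman distance is nonnegative, so either $r\le\delta$ or $\alpha r^2\le2C\delta r$. In both cases $r=O(\delta)$. The right-hand side of (3.5) is then $O(\delta^2)$, and division by $\kappa\ge c_1\delta$ gives $D_{R,s^*}(a,\bar a)=O(\delta)$. □

The following remarks describe the scope of the argument. The proof above does not depend on them.

**Remark 3.1.** Property (2.5) places no restriction on $\bar a$, which need not be an interior point of $A$. It also holds if one prefers to *define* $Du(\bar a)h$ as the solution $\eta\in V$ of the linearized equation

$$T(\bar a,\eta,v)=-T(h,u(\bar a),v)\quad\text{for all } v\in V.$$

By the Lax–Milgram lemma, this defines a bounded linear operator at every $\bar a\in A$. Given $a\in A$, let $h:=a-\bar a$, $a_t:=\bar a+th$, and $\eta_t:=(u(a_t)-u(\bar a))/t$. Equation (2.3) gives $T(a_t,\eta_t,v)=-T(h,u(\bar a),v)$, and so

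$$T(a_t,\eta_t-\eta,v)=-t\,T(h,\eta,v).$$

Taking $v=\eta_t-\eta$, we find $\alpha\|\eta_t-\eta\|_V\le t\beta\|h\|_B\|\eta\|_V$, which proves (2.5).

**Remark 3.2.** The same proof covers the OLS functional $\frac12\|u(a)-z_\delta\|_V^2+\frac\kappa2R(a)$ with the norm of $V$, which is the case discussed in [7, Remark 3.1]. Estimate (3.4) is unchanged, and the terms $\alpha r^2$ and $M\delta^2$ in (3.5) become $r^2$ and $\delta^2$. For either functional, the rates hold for any $a\in A$ whose objective value does not exceed that of $\bar a$.

**Remark 3.3.** Linearity in the state is not essential. Let $E:A\times V\to V^*$ be affine in its first argument, and suppose that, for all $a\in A$ and $u,v\in V$,

$$\langle E(a,u)-E(a,v),u-v\rangle\ge\alpha\|u-v\|_V^2,\qquad\|E(a,u)-E(a,v)\|_{V^*}\le M\|u-v\|_V.$$

Let $u(a)$ solve $E(a,u(a))=0$, and replace $T(a,u(a)-z_\delta,u(a)-z_\delta)$ in (2.4) by

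$$\langle E(a,u(a))-E(a,z_\delta),u(a)-z_\delta\rangle.$$

This quantity lies between $\alpha\|u(a)-z_\delta\|_V^2$ and $M\|u(a)-z_\delta\|_V^2$. Moreover, $\rho(b):=-E(b,z)$ is affine, vanishes at $\bar a$, and satisfies (3.3). The rest of the proof is unchanged, so both rates hold whenever a bounded linear operator $Du(\bar a)$ satisfies (2.5) and (3.2). In this nonlinear setting, the existence of an operator satisfying (2.5) has to be assumed.

## 4. CONCLUDING REMARKS

We derived the convergence rates of [7] from two properties of the direct problem: its residual is affine in the parameter, and the norm of the residual is comparable to the error in the state. The convexity of the ELS functional, although valuable for computing minimizers, is not used. The proof also shows why no smallness condition arises. In (3.5), the source element multiplies a term that is linear in $r$, and the quadratic term $\alpha r^2$ controls it whatever the size of $w^*$. The argument does require the data error to be measured in $V$, because (3.3) is an estimate in that norm. We make no claim about observations in weaker norms.
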